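# The typical rank of semidefinite programs with incoherent constraints and a Gaussian cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest eigenvalue of $W-\Delta$, where $W$ is an $n\times n$ matrix from the Gaussian orthogonal ensemble and $\Delta$ ranges over a fixed $m$-dimensional space of traceless symmetric matrices. We assume that an orthonormal basis of this space satisfies $\|\sum A_i^2\|\le n^{o(1)}m/n$. For fixed $c>0$ and $n^{1/3+c}\le m\le n^{2-c}$, we prove that the multiplicity of the optimal eigenvalue, and the rank of every solution of the dual semidefinite program, are asymptotic in probability to $\frac52(\frac4{15\pi})^{2/5}m^{3/5}n^{-1/5}$. We also find the asymptotics of the optimal value and of the dual solution. For $m\le n^{1/3-c}$ the optimal eigenvalue is simple with probability tending to one.

*Keywords:* Semidefinite programming; Eigenvalue optimization; Rank of optimal solutions; Second-order analysis; Sensitivity analysis; Random matrices

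## 1. Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad \min_{\Delta\in\mathcal L}\ \lambda_1(W-\Delta)$$

together with its dual

$$\text{(D)}\qquad \max_{\Omega\succeq0}\ W\bullet\Omega\quad\text{subject to}\quad \operatorname{tr}\Omega=1,\quad A_i\bullet\Omega=0,\ \ i=1,\dots,m.$$

Here $\mathcal L$ is a space of traceless symmetric $n\times n$ matrices with orthonormal basis $A_1,\dots,A_m$, and $\lambda_1\ge\dots\ge\lambda_n$ denote eigenvalues. We want to know the multiplicity $r$ of the optimal eigenvalue and the rank of the optimal $\Omega$.

Shapiro's transversality analysis [20, Section 3] shows that $r(r+1)/2\le m+1$ for almost every $W$ (see also [2,5,16,21]). Pataki's bound [16] gives $r>m/n$ at an extreme solution. These dimension counts leave the whole range from $m/n$ to about $\sqrt{2m}$. Shapiro also studied programs with a random constant term, with $n$ fixed [20, Section 5]. We take $W$ Gaussian, let $n\to\infty$, and determine which value in the range occurs. Under an incoherence condition on $\mathcal L$, the answer depends on the constraints only through their number.

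The distribution of the rank was examined experimentally in [15]. For Gaussian constraints it is expressed by an integral formula in [3]. The asymptotic results known to us in the regime $m\ll n^2$ concern the diagonal constraints of the Max-Cut relaxation. In that case the order $n^{2/5}$ was predicted in spin glass theory [4,10], and the leading term of the value was obtained in [14]. Ranks for random graphs are studied in [6]. An asymptotic formula for the rank is given in the preprint [23], which also uses a resolvent correction. We claim no novelty for the diagonal case. Our arguments use no coordinate structure, symmetry or randomness of $\mathcal L$.

Section 2 states the results. Section 3 collects probabilistic tools, and Section 4 applies them to $\mathcal L$. In Section 5 we construct an approximate solution, using the curvature term from the second-order conditions of [20]. In Section 6 we perturb the cost to locate the exact solutions, and complete the proofs.

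We write $X\bullet Y=\operatorname{tr}X^{\mathrm T}Y$ and $M[y]=y^{\mathrm T}My$. The space of symmetric matrices is $\mathcal S_n$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The positive part and the Moore–Penrose inverse of $M$ are $M_+$ and $M^\dagger$. We put $\Pi(X)=\sum_i(A_i\bullet X)A_i$. Smaller matrices are padded with zeros when necessary. By $\operatorname{ent}(\mathcal M,t)$ we mean the logarithm of the least size of a $t$-net of $\mathcal M$ in operator norm.

The symbols $\lesssim$ and $\asymp$ hide constants. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^{o(1)}Y$, with a deterministic factor, outside an event of probability $O(n^{-d})$ for every $d$. This symbol never denotes the matrix order.

## 2. Duality, incoherence and the typical rank

Since $\mathcal L$ is traceless, the objective of (P) is coercive and $I/n$ is strictly feasible for (D). Thus both programs have solutions and a common value $\psi$. Any optimal pair satisfies

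$$S^*:=\psi I-W+\Delta^*\succeq0,\qquad S^*\Omega^*=0. \tag{1}$$

In particular, $\operatorname{rank}\Omega^*\le r:=\dim\ker S^*$.

From now on the entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/n$, and $\mathcal L=\mathcal L_n$ is deterministic. Put

$$\mu=m/n,\qquad \Psi=\sum_iA_i^2,\qquad \nu=\|\Psi\|.$$

The matrix $\Psi$ does not depend on the orthonormal basis. Its trace is $m$, so $\nu\ge\mu$.

**Incoherence condition.** We call $\mathcal L$ *incoherent* if $\nu\le n^{o(1)}\mu$.

Define $\theta$ by $\operatorname{tr}(W-\theta I)_+=\mu$, and set

$$\varepsilon=\Big(\frac{15\pi m}{4n^2}\Big)^{2/5},\qquad k=\frac{5\mu}{2\varepsilon}=\frac52\Big(\frac4{15\pi}\Big)^{2/5}\frac{m^{3/5}}{n^{1/5}}.$$

**Theorem 1.** *Let $\mathcal L$ be incoherent and $n^{1/3+c}\le m\le n^{2-c}$ for a fixed $c>0$. Then, in probability and uniformly over optimal pairs,*

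$$\frac rk\to1,\qquad\frac{\operatorname{rank}\Omega^*}k\to1,\qquad\frac{2-\psi}\varepsilon\to\frac57,\qquad\big\|\Omega^*-\mu^{-1}(W-\theta I)_+\big\|_1\to0.$$

**Theorem 2.** *Let $\mathcal L$ be incoherent and $1\le m\le n^{1/3-c}$ for a fixed $c>0$. With probability tending to one, $r=\operatorname{rank}\Omega^*=1$ for every optimal pair.*

Thus in the range of Theorem 1 the generic bound exceeds the typical rank by a factor of order $(n^2/m)^{1/10}$.

Incoherence is easy to check. If $\mathcal L$ is invariant under conjugation by a group of orthogonal matrices acting irreducibly on $\mathbb R^n$, then $\nu=\mu$ by Schur's lemma. This covers the constraints that the diagonal be constant, that all $d\times d$ diagonal blocks equal $I/n$, or that a partial trace be scalar. We also have $\nu=\mu$ whenever $A_i^2=I/n$, as for any set of real Pauli observables.

The constraints $\Omega_{ij}=0$ on the edges of a graph are incoherent if the maximal degree is at most $n^{o(1)}$ times the average degree. A uniformly random $\mathcal L$ is incoherent with probability tending to one.

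**Remarks.** Some such condition is necessary. Fixing one $d\times d$ principal block of $\Omega$ to be $I/n$ takes $m=d(d+1)/2$ constraints and forces rank at least $d$. Fixing the first row to be that of $I/n$ takes $m=n$ constraints and gives rank two almost surely. So both ends of the generic range occur.

The form of (D) is a normalization. Every bounded affine section of the semidefinite cone containing a positive definite point takes this form after a congruence that sends its analytic center to $I/n$. Our results require the cost to be Gaussian in these coordinates.

The constants come from the following balance. Lowering to $\theta$ all eigenvalues above $\theta$ requires, to first order, a matrix $\Delta$ with $\|\Delta\|_F^2/n\approx\|(W-\theta I)_+\|_F^2/(2\mu)$. The curvature of the cone raises them again by $\|\Delta\|_F^2/n$. Our $\theta$ minimizes the resulting value.

Knowing the value to accuracy $o(\varepsilon)$ does not determine the exact rank, because a few large eigenvalues of $\Delta^*$ could create additional null vectors of $S^*$. To exclude this we need an approximate solution of accuracy $o(\varepsilon^{3/2})$.

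## 3. Probabilistic tools

We assume incoherence from now on. The letter $G$, possibly with indices, denotes a matrix of independent standard Gaussians. All dimensions are polynomial in $n$. We use the following known facts.

**(F1)** *Concentration* [12,13]. If a set has probability at least $3/4$ and $u\ge1$, then $G$ lies within Frobenius distance $O(\sqrt u)$ of it with probability at least $1-2e^{-u}$. For a Haar matrix $U\in O(n)$ the distance is $O(\sqrt{u/n})$.

**(F2)** *Decoupling* [8]. Let $P$ be $d$-linear with values in a normed space, with $d$ fixed. The top Wiener chaos component of $P(G,\dots,G)$ has expected norm $\lesssim\mathbb E\|P(G_1,\dots,G_d)\|$, where the $G_i$ are independent. All moments of such norms are equivalent, so a bound in expectation implies the corresponding $\prec$ bound.

**(F3)** *Gaussian series* [22]. A centered matrix $Z$ with jointly Gaussian entries satisfies $\|Z\|^2\prec\|\mathbb EZ^{\mathrm T}Z\|+\|\mathbb EZZ^{\mathrm T}\|$, and the same bound holds in expectation. With the dual Sudakov inequality [12, Section 3.3] this gives

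$$\operatorname{ent}\big(\{\Delta\in\mathcal L:\|\Delta\|_F\le1\},t\big)\prec\mu/t^2. \tag{2}$$

**(F4)** *Suprema of quadratic forms* [11]. Let $\mathcal M$ be a set of matrices containing $0$, let $\gamma=\int_0^\infty\operatorname{ent}(\mathcal M,t)^{1/2}dt$, and let $g$ be a standard Gaussian vector. Then

$$\sup_{M\in\mathcal M}\big|\,|Mg|^2-\|M\|_F^2\big|\prec\gamma\Big(\gamma+\sup_{M\in\mathcal M}\|M\|_F\Big).$$

**(F5)** A $1$-Lipschitz function $f$ satisfies $\|f(A)-f(B)\|\prec\|A-B\|$ on $\mathcal S_n$. This follows from the Schatten norm estimates of [17], with a large exponent.

**(F6)** *Rigidity* [9]. Every $\lambda_j(W)$ lies within $O_\prec(n^{-2/3})$ of the corresponding quantile of the semicircle law on $[-2,2]$.

Write $W=U\Lambda U^{\mathrm T}$, where $U$ is Haar distributed and independent of the ordered eigenvalues $\Lambda$. Except in Proposition 8, we condition on a $\Lambda$ satisfying (F6).

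**Lemma 3.** *Let $O$ be Haar distributed in dimension $n'\asymp n$. Let $M\in\mathcal S_{n'}$ and a matrix $C$ be fixed, and put $M^\circ=M-(\operatorname{tr}M/n')I$. Then $Z=C^{\mathrm T}O^{\mathrm T}M^\circ OC$ satisfies*

$$n\|Z\|\prec\|M\|_F\|C\|_F\|C\|+\|M\|\,\|C\|_F^2,\qquad n\|Z\|_F\prec\|M\|_F\|C\|_F^2 .$$

*These bounds also hold in expectation.*

**Proof.** For $C^{\mathrm T}G_1^{\mathrm T}M^\circ G_2C$ in place of $nZ$, the first bound follows by applying (F3) twice. The second follows by computing the second moment. By (F2), both hold for $C^{\mathrm T}G^{\mathrm T}M^\circ GC$.

In the polar decomposition $G=OT$ the factors are independent. By orthogonal invariance, $\mathbb E\,TYT=\alpha Y$ for traceless symmetric $Y$, where $\alpha=\mathbb E(T_{11}T_{22}+T_{12}^2)\gtrsim n$. Jensen's inequality, conditional on $O$, completes the proof. $\square$

**Lemma 4.** *Suppose that $\mathcal M\subset\mathcal S_n$ satisfies $\sup_{\mathcal M}\|M\|\prec\xi$ and $\operatorname{ent}(\mathcal M,t)\prec\xi^2/t^2$ for all $t>0$. Let $\|\cdot\|_\circ\le\|\cdot\|_F$ be a seminorm with $\mathbb E\|U^{\mathrm T}MU\|_\circ\le\omega$ on $\mathcal M$. Then*

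$$\sup_{M\in\mathcal M}\|U^{\mathrm T}MU\|_\circ\prec\omega+\xi/\sqrt n.$$

**Proof.** Use nets at dyadic scales $t$ from $\xi$ down to $\xi/n$. They express each $M$ as a sum of $O(\log n)$ increments and a remainder of Frobenius norm $O(\xi/\sqrt n)$. An increment $Y$ at scale $t$ has $\|Y\|\prec t$ and belongs to a list of size $\exp O_\prec(\xi^2/t^2)$. The function $U\mapsto\|U^{\mathrm T}YU\|_\circ$ is $2\|Y\|$-Lipschitz and has mean at most $2\omega$. Apply (F1) and a union bound. $\square$

## 4. Geometry of the constraint space

Until the proof of Theorem 2 we work in the range of Theorem 1. Put

$$b=c/100,\qquad a=b/100,\qquad K=\lceil kn^a\rceil,\qquad E=(K/n)^{2/3}.$$

We use repeatedly the relations

$$k\asymp n\varepsilon^{3/2},\quad\mu\asymp k\varepsilon,\quad m\asymp k^2\varepsilon^{-1/2},\quad E\asymp\varepsilon n^{2a/3},\quad\varepsilon^{1/8}+k^{-1/2}\lesssim n^{-5b}. \tag{3}$$

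In particular, $\mu\le K$ and $K^2\le m$ for large $n$.

Split $U=[U_1,U_2]$, where $U_1$ has $K$ columns. Let $\Lambda_1$ be the corresponding block of $\Lambda$, and put $\rho=\mu^{-1}(\Lambda_1-\theta I)_+$. The semicircle density at $2-x$ is asymptotic to $\sqrt x/\pi$. Integration and (F6) therefore give

$$2-\theta\sim\varepsilon,\qquad\operatorname{rank}\rho\sim k,\qquad\tfrac\mu2\|\rho\|_F^2\sim\tfrac27\varepsilon,\qquad\|\rho\|\lesssim1/k,\qquad\operatorname{tr}\rho=1. \tag{4}$$

We realize $U_1$ as the polar factor of an $n\times K$ Gaussian matrix $G$. Then $G/\sqrt n=U_1\Sigma$ with $\|\Sigma-I\|\prec\sqrt{K/n}$.

The first proposition shows how to produce a prescribed perturbation of the leading block.

**Proposition 5.** *Let $G$ have $K$ or $2K$ columns and let $B$ be a fixed symmetric matrix. Put $\Delta_B=\frac12\Pi(GBG^{\mathrm T})$ and $\Xi=G^{\mathrm T}\Delta_BG/n-\mu B$. Then*

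$$\|\Delta_B\|_F\prec\sqrt m\,\|B\|_F,\qquad\|\Delta_B\|\prec t_B:=\sqrt\mu\,\|B\|_F+\mu\|B\|,$$

$$\|\Xi\|_F\prec K\sqrt{\mu/n}\,\|B\|_F,\qquad\|\Xi\|\prec\sqrt{K/n}\ t_B .$$

*For $K$ columns, the last two bounds also hold for $U_1^{\mathrm T}\Delta_BU_1-\mu B$.*

**Proof.** Consider the Gaussian operator $\mathcal T x=\sum x_iA_iG_1B$. We have $\mathbb E\mathcal T^{\mathrm T}\mathcal T=\|B\|_F^2I$. The quadratic form of $\mathbb E\mathcal T\mathcal T^{\mathrm T}$ at $Z$ is $\sum\|A_iZB\|_F^2\le\nu\|B\|^2\|Z\|_F^2$. By (F3), $\|\mathcal T\|\prec\|B\|_F+\sqrt\mu\|B\|$.

Given $G_1$, the coordinates of $M=\Pi(G_2BG_1^{\mathrm T})$ are Gaussian with covariance $\mathcal T^{\mathrm T}\mathcal T$. Hence $\|M\|\prec\sqrt\nu\,\|\mathcal T\|\prec t_B$. Also $\mathbb E\|M\|_F^2=m\|B\|_F^2$. The first two bounds follow from (F2).

The product formula for centered Gaussian quadratic forms gives

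$$\sum_i(A_i\bullet GBG^{\mathrm T})\,G^{\mathrm T}A_iG=2mB+2(YB+BY)+Y_4,\qquad Y=G^{\mathrm T}\Psi G-mI,$$

where $Y_4$ is the fourth chaos component. It decouples to $G_3^{\mathrm T}MG_4$. Thus

$$\|Y_4\|_F\prec K\sqrt m\|B\|_F,\qquad \|Y_4\|\prec\sqrt{Km}\|B\|_F+Kt_B.$$

Similarly $\|Y\|\prec\mu\sqrt{nK}$. This proves the bounds for $\Xi$. Conjugation by $\Sigma^{-1}$ gives the last assertion. $\square$

Since $\|\Delta_B\|_F^2/n=\frac12B\bullet(\mu B+\Xi)$, we obtain

$$\|\Delta_B\|_F^2/n=\tfrac\mu2\|B\|_F^2+O_\prec(n^a\varepsilon^{5/4})\qquad\text{if }\|B\|_F^2\lesssim1/k. \tag{5}$$

We have no a priori bound on $\|\Delta^*\|$, so we measure displacements by a function of linear growth. For $x\ge-\frac12$ put

$$p(x)=\frac x{1+x},\qquad h(x)=\frac{x^2}{1+x}.$$

Then $x=p(x)+h(x)$, $|p|\le1$ and $p^2\le2h$. Consider the convex set

$$\mathcal D=\{D\in\mathcal L:\ D\succeq-\tfrac12I,\ \operatorname{tr}h(D)\le k\}.$$

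**Lemma 6.** *We have $\operatorname{ent}(\mathcal D,t)\prec\mu k(1+t)/t^2$ and $\sup_{\mathcal D}\|p(D)\|\prec\sqrt{\mu k}$. For every fixed matrix $C$,*

$$\sup_{D\in\mathcal D}\big|h(D)\bullet GCC^{\mathrm T}G^{\mathrm T}-\|C\|_F^2\operatorname{tr}h(D)\big|\prec k\big(\mu\|C\|^2+\sqrt\mu\,\|C\|\,\|C\|_F\big). \tag{6}$$

*In particular, if $G$ has $K$ or $2K$ columns, then*

$$\sup_{D\in\mathcal D}h(D)\bullet GG^{\mathrm T}\prec Kk. \tag{7}$$

**Proof.** Let $D,D'\in\mathcal D$ and $\|D-D'\|\le t$. The splitting $x=p+h$ gives

$$\|D-D'\|_F^2\le2\sqrt{2k}\,\|D-D'\|_F+2kt,$$

so $\|D-D'\|_F^2\lesssim k(1+t)$. By (2), halving the radius $t$ of a covering of $\mathcal D$ costs entropy $O_\prec(\mu k(1+t)/t^2)$. Summing over dyadic radii proves the first assertion. The second follows from $\|D\|^2\le\nu\|D\|_F^2\lesssim\nu k(1+\|D\|)$ and $\|p(D)\|\lesssim\min(1,\|D\|)$.

Let $\varphi(x)=x/\sqrt{1+x}$. By (F5), $\|\varphi(D)-\varphi(D')\|\prec\min(t,\sqrt t)$. For $t\ge1$ this is seen by comparing $\varphi(x)$ with $\varphi(\max(x,t))$. Thus $\operatorname{ent}(\varphi(\mathcal D),t)\prec\mu k/t^2$.

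For $t<n^{-10}$ we use the volume bound $O(m\log(n/t))$ instead. The entropy integral of $\varphi(\mathcal D)$ is then $O_\prec(\sqrt{\mu k})$. Apply (F4) to the maps $G\mapsto\varphi(D)GC$. $\square$

We also need a version of Proposition 5 in which $B$ may depend on $G$.

**Proposition 7.** *Let $G$ have $K$ or $2K$ columns. There are matrices $\Delta(B)\in\mathcal L$, depending only on $G$ and $B$, such that uniformly over all symmetric $B$:*

(i) $\|\Delta(B)\|_F\prec\sqrt m\|B\|_F$ *and* $\|\Delta(B)\|\prec\sqrt{\mu K}\|B\|$;

(ii) $\|G^{\mathrm T}\Delta(B)G/n-\mu B\|_F\prec K\sqrt{\mu K/n}\,\|B\|$;

(iii) $\sup_{D\in\mathcal D}|D\bullet(GBG^{\mathrm T}-2\Delta(B))|\prec K^2\|B\|$.

*For $K$ columns,* (ii) *also holds with $U_1$ in place of $G/\sqrt n$.*

**Proof.** It suffices to treat an $n^{-10}$-net of $\{\|B\|=1\}$, which has $n^{O(K^2)}$ points. For each such $B$, (F1) provides a matrix $\bar G$ with $\|G-\bar G\|_F\prec K$ that satisfies Proposition 5, (7) and $\|\bar G\|\le2\sqrt n$. Put $\Delta(B)=\frac12\Pi(\bar GB\bar G^{\mathrm T})$. Then (i) holds. Replacing $\bar G$ by $G$ in (ii) costs $O_\prec(\|\Delta(B)\|K/\sqrt n)$, as required.

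For (iii), write $D=p(D)+h(D)$. By (7), the term $h(D)$ contributes $O_\prec(Kk\|B\|)$. The term $p(D)$ contributes at most

$$\|G-\bar G\|_F\,\|B\|\,\|p(D)(G+\bar G)\|_F\prec K\sqrt{Kk}\,\|B\|.\qquad\square$$

Denote by $\|Z\|_{(j)}$ the sum of the $j$ largest singular values of $Z$. Summation by parts shows that

$$\|Z\|_{(j)}\le\alpha\sqrt j+\beta\ \text{ for all }j\quad\Longrightarrow\quad|Y\bullet Z|\prec\alpha\|Y\|_F+\beta\|Y\|. \tag{8}$$

Nearly optimal points of (D) satisfy a bound of this kind. Put $\delta=\varepsilon+n^{-1/2}$.

**Proposition 8.** *Uniformly over $j$ and over feasible points $\Omega$ of* (D) *with $W\bullet\Omega\ge2-\varepsilon$,*

$$\|\Omega\|_{(j)}\prec\sqrt{j\delta/\mu}+\delta. \tag{9}$$

**Proof.** For $j>K$ this is trivial. Fix $j\le K$ and a small $\tau>0$, and let $\beta=n^{-\tau}\min(1,\sqrt{\mu\delta/j})$.

Write a feasible point as $\Omega=OYO^{\mathrm T}$, where $O$ is orthogonal and $Y=\operatorname{diag}(y_i)$ has decreasing entries. For two such points, let $c_i$ be the scalar product of the $i$th columns of $O$ and $O'$. Then

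$$2\|OY-O'Y'\|_F^2-\|\Omega-\Omega'\|_F^2\ge2\sum y_iy_i'(1-c_i)^2\ge0.$$

The Sudakov–Fernique inequality for processes with equal means [1, Theorem 2.2.3] therefore gives

$$\mathbb E\sup\Big(W\bullet\Omega+\tfrac\beta4\|\Omega\|_{(j)}\Big)\le\mathbb E\sup\Big(\tfrac2{\sqrt n}G_0\bullet OY+\tfrac\beta4\|\Omega\|_{(j)}\Big). \tag{10}$$

Here $G_0=[g_1,\dots,g_n]$ is Gaussian and the suprema run over all feasible points.

Let $\Delta=\frac\beta{2\mu}\Pi(\sum_{i\le j}g_ig_i^{\mathrm T})$. Proposition 5 gives $\|\Delta\|\prec\beta(\sqrt{j/\mu}+1)\lesssim n^{-\tau}$, and $\Delta[g_i]/n\ge\beta/2$ for $i\le j$. For $i>j$, independence gives $|\Delta[g_i]|/n\prec n^{-1/2}$ and $|\Delta g_i|^2/n\prec\beta^2j/\mu$. Since $(I+\Delta)\bullet\Omega=1$ and $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$, we get

$$\tfrac2{\sqrt n}G_0\bullet OY\le1+\frac1n\sum_iy_i(I+\Delta)^{-1}[g_i]\le2-\tfrac\beta4\|\Omega\|_{(j)}+O_\prec(\delta).$$

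So the left side of (10) is at most $2+O_\prec(\delta)$. By Gaussian concentration, the supremum there exceeds its mean by $O_\prec(n^{-1/2})$. Hence $\|\Omega\|_{(j)}\prec\delta/\beta$ whenever $W\bullet\Omega\ge2-\varepsilon$. Since $\tau$ is arbitrary, (9) follows. $\square$

## 5. Second-order analysis

Let $\Delta\in\mathcal L$ and $\vartheta\in\mathbb R$ be functions of $G$ with

$$|\vartheta-2|\prec\varepsilon,\qquad\|\Delta\|_F^2\prec\varepsilon n,\qquad\|\Delta\|\prec t\le\varepsilon^{1/4}.$$

Put $S=\vartheta I-W+\Delta$ and $Q=U_2U_2^{\mathrm T}$, and define

$$H=Q(\vartheta I-W)Q,\qquad R=H^\dagger,\qquad F=Q\Delta U_1,\qquad T=U_1-RF.$$

Every vector is uniquely of the form $T\alpha+z$ with $z=Qz$, and $\alpha$ is its image under $U_1^{\mathrm T}$. Direct calculation gives

$$T^{\mathrm T}ST=U_1^{\mathrm T}SU_1-F^{\mathrm T}RF+F^{\mathrm T}R\Delta RF,\qquad ST=U_1(U_1^{\mathrm T}SU_1-F^{\mathrm T}RF)-Q\Delta RF. \tag{11}$$

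The term $F^{\mathrm T}RF$ is the analogue of Shapiro's curvature term [20, Eq. (40)]. We show that $R$ can be removed from it.

**Proposition 9.** *Uniformly in $\alpha$ and $z=Qz$:*

(i) $\big|(T^{\mathrm T}ST-U_1^{\mathrm T}SU_1+F^{\mathrm T}F)[\alpha]\big|\prec(\sqrt E+t)|F\alpha|^2$, *and* $\|F^{\mathrm T}RF\|\prec t^2$;

(ii) $S[T\alpha+z]\ge S[T\alpha]+\frac14H[z]-O_\prec(t^2E^{-1/2})|F\alpha|^2$;

(iii) $\|ST-U_1T^{\mathrm T}ST\|\prec t^2E^{-1/4}$;

(iv) *there are an $n\times K$ Gaussian matrix $G'$, independent of $G$, and a matrix $\Phi$ such that* $\|\Phi\|\prec tE^{-1/4}$ *and* $\|RF-F-G'\Phi/\sqrt n\|\prec t\sqrt E$.

**Proof.** Condition on $G$. Then $U_2$ is a Haar isometry onto the range of $Q$, and $R=U_2R'U_2^{\mathrm T}$ with $R'$ fixed. By (F6), $\vartheta-\lambda_j(W)\asymp(j/n)^{2/3}$ for $j>K$. The semicircle integral of $1/(2-x)$ equals one. Hence

$$\operatorname{tr}R/n=1+O_\prec(\sqrt E),\qquad\|R\|\lesssim E^{-1},\qquad\operatorname{tr}R^2/n\lesssim E^{-1/2}.$$

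Let $f$ be an orthonormal $K$-frame in the range of $Q$ whose span contains the range of $F$. Lemma 3 yields

$$\|f^{\mathrm T}Rf-I\|\prec\sqrt E,\qquad\|Rf\|\prec E^{-1/4},\qquad\|R^{1/2}\Delta R^{1/2}\|\prec\sqrt{\varepsilon/E}+t. \tag{12}$$

In particular, $QSQ\succeq H/2$.

Put $e=U_2^{\mathrm T}f$ and write $R'e=e(f^{\mathrm T}Rf)+e'C$. Here $e'$ is an orthonormal $K$-frame orthogonal to $e$ and determined by $e$. With $f'=U_2e'$ we have

$$Rf=f(f^{\mathrm T}Rf)+f'C,\qquad\|C\|\prec E^{-1/4}.$$

Given $e$, the frame $f'$ is uniform in the orthogonal complement of $U_1$ and $f$. It can thus be realized as the polar factor of the projection of an independent Gaussian matrix $G'$. Then $\|f'-G'/\sqrt n\|\prec E^{3/4}$, which proves (iv) with $\Phi=Cf^{\mathrm T}F$.

Lemma 3 also gives $\|f^{\mathrm T}\Delta f'\|+\|f'^{\mathrm T}\Delta f'\|\prec tE^{3/4}$. Consequently $\|f^{\mathrm T}R\Delta Rf\|\prec t$. Now (i) and (iii) follow from (11) and (12).

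Next, $\|R^{1/2}\Delta f\|\prec t$ by Lemma 3, since $Q\Delta f$ is fixed. We claim that the same bound holds for $f'$. The component of $Q\Delta f'$ in the span of $f,f'$ contributes $O_\prec(tE^{1/4})$. Given $e$ and $f'$, the remaining component is fixed, and $U_2$ is a Haar isometry between the complements of $e,e'$ and of $f,f'$. Lemma 3 therefore applies to this component too.

Thus $\|R^{1/2}\Delta Rf\|\prec tE^{-1/4}$. Finally, (11) gives

$$2|z^{\mathrm T}ST\alpha|\le\tfrac14H[z]+4|R^{1/2}\Delta RF\alpha|^2,$$

and (ii) follows. $\square$

To evaluate $F^{\mathrm T}F=U_1^{\mathrm T}\Delta^2U_1-(U_1^{\mathrm T}\Delta U_1)^2$, we use the estimate

$$\big\|U_1^{\mathrm T}\Delta^2U_1-n^{-1}\|\Delta\|_F^2\,I\big\|_F\prec\sqrt\mu\,\|\Delta\|^2\qquad\text{uniformly in }\Delta\in\mathcal L. \tag{13}$$

It follows from Lemma 4, applied to the traceless parts of the squares of the matrices $\Delta\in\mathcal L$ with $\|\Delta\|\le1$. The volume bound allows $\xi=\sqrt m$, and Lemma 3 gives $\omega\prec K/\sqrt n\le\sqrt\mu$.

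We now construct the approximate solution. The first choice $\Delta_\rho$ leaves an error

$$N=U_1^{\mathrm T}\Delta_\rho U_1-\mu\rho,\qquad\|N\|\prec n^{a/2}\varepsilon^{5/4}.$$

We correct it once. Choose $\theta_1$ so that $\rho_1=\mu^{-1}(\Lambda_1-N-\theta_1I)_+$ has trace one. Then $|\theta_1-\theta|\le\|N\|$, and by (F5)

$$B_1:=\rho_1-\rho\quad\text{satisfies}\quad\|B_1\|\prec n^{a/2}\varepsilon^{1/4}/k.$$

For the rest of this section we take

$$\Delta=\Delta_\rho+\Delta(B_1),\qquad\vartheta=\theta_1+\|\Delta\|_F^2/n. \tag{14}$$

By Propositions 5 and 7, $\|\Delta(B_1)\|\prec n^a\varepsilon^{3/4}$, and Proposition 9 applies with $t=\sqrt\varepsilon$. By (5),

$$\vartheta=\theta+\tfrac\mu2\|\rho\|_F^2+O_\prec(n^a\varepsilon^{5/4}). \tag{15}$$

The matrix $\hat S=\theta_1I-\Lambda_1+N+\mu\rho_1$ satisfies

$$\hat S\succeq0,\qquad\hat S\rho_1=0,\qquad\|\hat S-(\theta I-\Lambda_1)_+\|\prec n^{a/2}\varepsilon^{5/4}. \tag{16}$$

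Moreover, $U_1^{\mathrm T}\Delta U_1$ has operator norm $O_\prec(n^a\varepsilon^{3/4})$ and Frobenius norm $O_\prec(\varepsilon\sqrt k)$. Combining Proposition 7(ii), Proposition 9(i) and (13), we obtain

$$T^{\mathrm T}ST=\hat S+\mathcal E,\qquad\|\mathcal E\|_F\prec n^{2a}\varepsilon^{3/2}\sqrt k,\qquad\|\mathcal E\|\prec n^a\varepsilon^{3/4}. \tag{17}$$

Put $\eta=\mathcal E\bullet\rho_1$, so that $|\eta|\prec n^{2a}\varepsilon^{3/2}$.

Let $\Delta^*$ be any solution of (P). By (1), $\Delta^*\succeq-5I$, so $(\Delta^*-\Delta)/12\succeq-\frac12I$. Let $\gamma\in(0,1]$ be the largest number for which

$$D=\gamma(\Delta^*-\Delta)/12\in\mathcal D. \tag{18}$$

Either $\gamma=1$ or $\operatorname{tr}h(D)=k$. The following second-order growth estimate controls $D$.

**Proposition 10.** *There is a number $q=1+O_\prec(\sqrt\varepsilon)$ such that*

$$\frac{12}n\operatorname{tr}h(D)\le\gamma\big(\eta+(\psi-\vartheta)q\big)+O_\prec(n^{-a/6}\varepsilon^{3/2}). \tag{19}$$

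*In particular, $\psi\ge\vartheta-O_\prec(n^{2a}\varepsilon^{3/2})$.*

**Proof.** Call a quantity *negligible* if it is $O_\prec(n^{-a/6}\varepsilon^{3/2})$, and recall that $\varepsilon^{3/2}\asymp k/n$. Put $w=\varepsilon E^{-1/2}\asymp n^{-a/3}\sqrt\varepsilon$ and

$$V=T\rho_1^{1/2},\qquad X=(U_1-G'\Phi/\sqrt n)\rho_1^{1/2},\qquad\tilde V=(I-\Delta)X,\qquad\Gamma=XX^{\mathrm T}.$$

We have $S\bullet VV^{\mathrm T}=\eta$ and $\|V\|_F^2=1+O_\prec(w)$. By Proposition 9(iii), (iv) and (17), both $\|SV\|_F^2$ and $\|V-\tilde V\|_F^2$ are $O_\prec(\varepsilon w)$, hence negligible.

We test the inequality $S^*\succeq0$ on $V'=(I+D)^{-1}\tilde V=\tilde V-p(D)\tilde V$. Since $\|S\|\le5$,

$$S\bullet V'V'^{\mathrm T}\le\eta+\|SV\|_F^2+6\|V'-V\|_F^2\le\eta+12\|p(D)\tilde V\|_F^2+O_\prec(\varepsilon w).$$

Now $\gamma S^*=\gamma S+\gamma(\psi-\vartheta)I+12D$, and $x/(1+x)^2+p(x)^2=p(x)$. With $q=\|V'\|_F^2$ we get

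$$0\le\gamma\big(\eta+(\psi-\vartheta)q\big)+12\,p(D)\bullet\tilde V\tilde V^{\mathrm T}+O_\prec(\varepsilon w). \tag{20}$$

Write $p,h$ for $p(D),h(D)$. We estimate, uniformly on $\mathcal D$, the four terms of

$$p\bullet\tilde V\tilde V^{\mathrm T}=D\bullet\Gamma-h\bullet\Gamma-2(p\Delta)\bullet\Gamma+(\Delta p\Delta)\bullet\Gamma. \tag{21}$$

Let $\hat G=[G,G']$. By the bounds on $\Sigma$ and $\Phi$,

$$n\Gamma=\hat G(\rho+B_1+B_2)\hat G^{\mathrm T},\qquad\|B_2\|_F\prec\sqrt{w/k},\quad\|B_2\|\prec\sqrt w/k,\quad|\operatorname{tr}B_2|\prec w.$$

Apply Proposition 7(iii) to $(G,B_1)$ and to $(\hat G,B_2)$. Since

$$|D\bullet\Delta(B_2)|\le\sqrt{2k}\,\|\Delta(B_2)\|_F+k\|\Delta(B_2)\|\prec kn^{-a/6},$$

the difference $D\bullet\Gamma-2D\bullet\Delta/n$ is negligible. By (6) with $C=\rho^{1/2}$, and by (7) for the part $B_1+B_2$, the difference $h\bullet\Gamma-\operatorname{tr}h/n$ is negligible as well.

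For the last two terms we use the Hanson–Wright inequality [19]. For fixed $M$ and $B$, with probability at least $1-2e^{-u}$,

$$|M\bullet\hat GB\hat G^{\mathrm T}-\operatorname{tr}M\operatorname{tr}B|\lesssim\sqrt u\,\|M\|_F\|B\|_F+u\|M\|\,\|B\|.$$

The matrices $M$ below are functions of $(D,\Delta)\in\mathcal L^2$ with polynomially bounded Lipschitz constants. Take a union bound over a fine net of $n^{O(m)}$ triples $(D,\Delta,B)$. This gives

$$|M\bullet\Gamma-\operatorname{tr}M/n|\prec w|\operatorname{tr}M|/n+\sqrt{\varepsilon/n}\,\|M\|_F+\varepsilon\|M\|+n^{-5}. \tag{22}$$

Since $\|p\|_F\le\sqrt{2k}$, it follows that $|(\Delta p\Delta)\bullet\Gamma|\prec\varepsilon^{7/4}$.

For the third term of (21), let $\chi$ be the piecewise linear function that equals $0$ for $|x|\le\varepsilon^{1/8}$ and $1$ for $|x|\ge2\varepsilon^{1/8}$. Write $\chi$ also for $\chi(D)$. For $M=(I-\chi)p\Delta$, the right side of (22) is $O_\prec(\varepsilon^{13/8})$.

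The matrix $\chi$ has rank $O(k\varepsilon^{-1/4})$. So (22) with $M=\Delta\chi^2\Delta$ gives $\|\chi\Delta X\|_F^2\prec\varepsilon^2$. Also $\|pX\|_F^2\le2h\bullet\Gamma\prec\varepsilon^{3/2}$. By the Cauchy–Schwarz inequality, $|(\chi p\Delta)\bullet\Gamma|\prec\varepsilon^{7/4}$. The rank bound gives the same estimate for $\operatorname{tr}(\chi p\Delta)/n$. Therefore $(p\Delta)\bullet\Gamma-p\bullet\Delta/n$ is negligible.

Up to negligible terms, (21) thus equals

$$\frac{2(D-p)\bullet\Delta-\operatorname{tr}h}n,$$

and $(D-p)\bullet\Delta=h\bullet\Delta=O_\prec(k\sqrt\varepsilon)$. Substitution in (20) proves (19). The bounds above also give $\|V'-V\|_F\prec\sqrt\varepsilon$, whence the estimate for $q$.

If $\gamma=1$, the last assertion follows directly from (19). If $\gamma<1$, then $\operatorname{tr}h=k$, and (19) forces $\eta+(\psi-\vartheta)q>0$. $\square$

## 6. Sensitivity analysis and proofs of the theorems

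By (4), (15) and Proposition 10,

$$\psi\ge\theta+\tfrac\mu2\|\rho\|_F^2-O_\prec(n^a\varepsilon^{5/4})\ge2-\varepsilon. \tag{23}$$

Hence every solution $\Omega^*$ satisfies (9). Since $\Omega^*$ is a subgradient of the optimal value with respect to $W$ (cf. [20, Section 5]), we can locate it by bounding the value for perturbed costs. Put $\Omega_1=U_1^{\mathrm T}\Omega^*U_1$.

**Proposition 11.** *Uniformly in $j$ and $\Omega^*$,*

$$\|\Omega_1-\rho\|_{(j)}\prec n^{-b}\big(\sqrt{j/k}+\varepsilon^{3/4}\big).$$

**Proof.** Fix an orthogonal projector $J\in\mathcal S_K$ of rank $j$. Put

$$\beta=n^{-b}\min\big((jk)^{-1/2},\ \varepsilon^{1/4}/\mu\big),\qquad B=\pm\beta J.$$

In this proof we apply Proposition 9 with

$$\Delta=\Delta_{\rho+B},\qquad s=\|\Delta\|_F^2/n,\qquad\vartheta=\theta+s,\qquad t=\sqrt\varepsilon+\mu\beta\lesssim n^{-b}\varepsilon^{1/4}.$$

The relative errors in parts (i) and (ii) of that proposition are $O_\prec(n^{-2b})$. Since $\theta I-\Lambda_1+\mu\rho\succeq0$ and $F^{\mathrm T}F\preceq U_1^{\mathrm T}\Delta^2U_1$, we obtain

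$$S\succeq U_1\big(\mu B+Y_1-(1+o(1))Y_2-O_\prec(n^{-2b}\varepsilon)I\big)U_1^{\mathrm T},$$

where $Y_1=U_1^{\mathrm T}\Delta U_1-\mu(\rho+B)$ and $Y_2=U_1^{\mathrm T}\Delta^2U_1-sI$.

Let $\mathcal P$ be the orthogonally invariant set of positive semidefinite matrices of trace one satisfying (9), with the factor $n^{o(1)}$ fixed. By (3), $\delta\lesssim n^{-5b}\varepsilon^{3/4}$. So (8) shows that, for $\Omega\in\mathcal P$,

$$\|Y\|_F\prec K\sqrt{\varepsilon/n},\ \ \|Y\|\prec t\quad\Longrightarrow\quad|Y\bullet\Omega|\prec n^a\varepsilon^{3/4}\sqrt\delta+t\delta\prec n^{-2b}\varepsilon. \tag{24}$$

By Proposition 5, this applies to $Y_1$.

By (13) and (8), $|Y_2\bullet\Omega|\prec t^2\sqrt\delta$. This is also $O_\prec(n^{-2b}\varepsilon)$, because $\delta\lesssim\varepsilon$ when $\mu\ge1$, and $t\lesssim\sqrt\varepsilon$ when $\mu\le1$.

In view of (5), $U$ therefore has the following property with probability tending to one. There exists $\Delta\in\mathcal L$ with $\|\Delta\|\prec t$ such that

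$$\theta+\tfrac\mu2\|\rho+B\|_F^2-(\Lambda+\mu B-U^{\mathrm T}\Delta U)\bullet\Omega\ge-O_\prec(n^{-2b}\varepsilon)\qquad\text{for all }\Omega\in\mathcal P. \tag{25}$$

We now make this uniform in $J$. Take an $n^{-10}$-net of $n^{O(jK)}$ projectors. By (F1), for each of them $U$ is within distance $O_\prec(\sqrt{jK/n})$ of an orthogonal matrix $\bar U$ having property (25). Use the matrix $\Delta$ that belongs to $\bar U$. The difference $Y=U^{\mathrm T}\Delta U-\bar U^{\mathrm T}\Delta\bar U$ satisfies $\|Y\|\prec t$ and

$$\|Y\|_F\prec(\sqrt\varepsilon+\mu\beta)\sqrt{jK/n}\lesssim K\sqrt{\varepsilon/n}.$$

By (24), property (25) holds for $U$ and all $J$ simultaneously.

Take $\Omega=U^{\mathrm T}\Omega^*U$ in (25). Since $\Delta\bullet\Omega^*=0$, comparison with (23) gives

$$\mu B\bullet(\Omega_1-\rho)\le\tfrac\mu2\|B\|_F^2+O_\prec(n^{-2b}\varepsilon).$$

Hence

$$|J\bullet(\Omega_1-\rho)|\prec j\beta+\frac{n^{-2b}\varepsilon}{\mu\beta}\lesssim n^{-b}\big(\sqrt{j/k}+\varepsilon^{3/4}\big).$$

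It remains to choose for $J$ spectral projectors of the positive and negative parts of $\Omega_1-\rho$. $\square$

**Proof of Theorem 1.** Proposition 11 with $j=K$ gives $\|\Omega_1-\rho\|_1\to0$. Thus $\operatorname{tr}\Omega_1\to1$. Since $\Omega^*\succeq0$ has trace one, its other blocks tend to zero in trace norm. This proves the last limit in the theorem.

For fixed $x>0$, the eigenvalues of $\rho$ beyond the first $(1-x)k$ have a sum bounded away from zero, by (F6). Consequently

$$\operatorname{rank}\Omega^*\ge(1-o(1))k. \tag{26}$$

Return to the choice (14). We have $\vartheta-\psi=S\bullet\Omega^*$. By Proposition 9(ii), (16) and (17),

$$\vartheta-\psi\ge\mathcal E\bullet\Omega_1-O_\prec(n^{-a/3}\varepsilon^{3/2}).$$

By (8), (17), Proposition 11 and the bound on $B_1$,

$$|\mathcal E\bullet(\Omega_1-\rho_1)|\prec n^{2a-b}\varepsilon^{3/2}.$$

Thus $\eta+\psi-\vartheta\le O_\prec(n^{-a/3}\varepsilon^{3/2})$. Together with Proposition 10 this gives $|\psi-\vartheta|\prec n^{2a}\varepsilon^{3/2}$. By (4) and (15), $2-\psi\sim\frac57\varepsilon$.

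Substitution in (19) now gives $\operatorname{tr}h(D)\prec kn^{-a/6}$. In particular, $\gamma=1$ in (18), and

$$S^*=S+(\psi-\vartheta)I+12D\succeq S+(\psi-\vartheta)I+12p(D). \tag{27}$$

It remains to show that $p(D)$ creates only $o(k)$ additional null vectors. Put $k'=kn^{-a/7}$ and $H_0=\varepsilon I+(\theta I-W)_+$. By (F6), $\operatorname{tr}H_0^{-1}\lesssim n$. We apply Lemma 4 to

$$\mathcal M=\{p(D):D\in\mathcal D,\ \operatorname{tr}h(D)\le k'\},\qquad\|Y\|_\circ=\varepsilon\|CYC\|_F,$$

where $C=U^{\mathrm T}H_0^{-1/2}U$ depends only on $\Lambda$. Lemma 6 allows $\xi=\sqrt{\mu k}$. Every $M\in\mathcal M$ has $\|M\|_F^2\le2k'$ and $|\operatorname{tr}M|\le k'$, so Lemma 3 gives $\omega\prec\varepsilon\sqrt{k'}$. Therefore

$$\|H_0^{-1/2}p(D)H_0^{-1/2}\|_F\prec\sqrt{k'}+\varepsilon^{1/4}\sqrt k\lesssim\sqrt{k'}. \tag{28}$$

Let $\kappa=n^{-a/20}$. By (28), only $o(k)$ eigenvalues of the matrix in (28) exceed $\kappa$ in absolute value. By (17), only $o(k)$ eigenvalues of $\mathcal E$ exceed $\kappa\varepsilon$ in absolute value. Hence $\ker S^*$ has a subspace $\mathcal N$ of codimension $o(k)$ whose unit vectors $y=T\alpha+z$ satisfy

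$$|p(D)[y]|\le\kappa H_0[y],\qquad|\mathcal E[\alpha]|\le\kappa\varepsilon.$$

By (16) and Proposition 9(i), $H_0[y]\prec\varepsilon+\hat S[\alpha]+H[z]$. By (27) and Proposition 9(ii),

$$0=S^*[y]\ge\hat S[\alpha]+\tfrac14H[z]-12\kappa H_0[y]-O_\prec(\kappa\varepsilon).$$

It follows that $\hat S[\alpha]+H[z]\prec\kappa\varepsilon$.

Since $H[z]\gtrsim E|z|^2$ and $\|RF\|=o(1)$, we get $|\alpha|=1-o(1)$. Thus $U_1^{\mathrm T}$ maps $\mathcal N$ injectively onto a subspace on which, by (16),

$$(\theta I-\Lambda_1)_+[\alpha]\le\sqrt\kappa\,\varepsilon|\alpha|^2.$$

By the min-max principle and (F6),

$$\dim\mathcal N\le\#\{j:\lambda_j(W)\ge\theta-\sqrt\kappa\,\varepsilon\}=(1+o(1))k.$$

So $r\le(1+o(1))k$. Together with (26) and $\operatorname{rank}\Omega^*\le r$, this completes the proof. $\square$

**Proof of Theorem 2.** Put $\tau=c/10$, $\ell=n^\tau\sqrt m$ and $\zeta=n^{-2/3-\tau}$. The rescaled largest eigenvalues of $W$ converge jointly to a simple point process [18]. Hence $\lambda_1(W)-\lambda_2(W)\ge\zeta$ with probability tending to one. Let $u$ be the leading unit eigenvector.

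Since $\mu\le n^{-2/3}$, (2) and (F4) give $|\Delta u|^2\sim\|\Delta\|_F^2/n$ uniformly on $\mathcal L$. Also $\|\Pi(uu^{\mathrm T})\|_F\prec\sqrt m/n$. On the sphere $\|\Delta\|_F=\ell$ we therefore have

$$\|\Delta\|\le\sqrt\nu\,\ell=o(1),\qquad|\Delta[u]|=o(\ell^2/n),\qquad|z|^2\sim\ell^2/n,$$

where $z=\Delta u-\Delta[u]u$. The Rayleigh quotient of $u-z/5$ shows that $\lambda_1(W-\Delta)>\lambda_1(W)$ on this sphere. By convexity, every solution satisfies $\|\Delta^*\|_F<\ell$.

Let $H_1=(\lambda_1(W)+\zeta)I-W$, so that $\operatorname{tr}H_1^{-1}\prec n$, and let $C=U^{\mathrm T}H_1^{-1/2}U$. Apply Lemmas 3 and 4 to the ball $\|\Delta\|_F\le\ell$ of $\mathcal L$, with $\xi=\sqrt\mu\,\ell$ and $\|Y\|_\circ=\zeta\|CYC\|$. We obtain

$$\|H_1^{-1/2}\Delta^*H_1^{-1/2}\|\prec\frac\ell{\sqrt{n\zeta}}+\sqrt\mu\,\ell+\frac{\sqrt\mu\,\ell}{\zeta\sqrt n}\lesssim n^{-\tau}.$$

Thus $\pm\Delta^*\preceq o(1)H_1$. By the min-max principle, the gap between the two largest eigenvalues of $W-\Delta^*$ is at least $(1-o(1))\zeta$. Hence $r=1$, and $\operatorname{rank}\Omega^*=1$ by (1). $\square$
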